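\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{repmain}{Theorem \ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{A necessary and sufficient condition for the existence of equilibrium prices in mean-field game models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Wu Fung, and Nurbekyan proved that a mean-field game price-formation model has an equilibrium price when there is one asset, the trading cost is quadratic, the other costs have two bounded derivatives, and the initial distribution has a density. For any number of assets, we characterize the pairs of an initial distribution and a semiconcavity modulus for which every time-dependent potential with that modulus admits an equilibrium price. With one asset, the condition is the absence of atoms, and it suffices even for lower semicontinuous, nonquadratic costs. With two or more assets, a potential with a H\"older continuous gradient can rule out equilibrium, whatever the initial distribution. We also obtain optimal regularity estimates for the price, for H\"older continuous as well as for smooth potentials.
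\end{abstract}

\section{Introduction}

We study when a market of a continuum of price-taking agents can be cleared, and how regular the clearing price is. The model is that of Gomes and Sa\'ude~\cite{GS}, in the Lagrangian form used by Wang, Wu Fung, and Nurbekyan~\cite{WFN}, with $d\geq1$ assets.

Given a price $\omega\in L^2=L^2(0,T;\R^d)$, an agent whose holdings follow a path $z\in H^1=H^1(0,T;\R^d)$ pays
\begin{equation*}
A_\omega[z]=\int_0^T\big[L(t,z,\dot z)+\omega\cdot\dot z\big]dt+g(z(T)).
\end{equation*}
We set $\phi_\omega(x)=\inf\{A_\omega[z]:z(0)=x\}$ and write $\cO_\omega(x)$ for the set of minimizers. The initial holdings are distributed according to a compactly supported probability measure $\rho_0$, and the supply is $Q\in L^2$. Sets of paths carry the uniform topology.

\begin{definition}\label{def:eq}
We call $\omega$ an equilibrium price if there is a Borel map $x\mapsto z_x$, with $z_x\in\cO_\omega(x)$ for $\rho_0$-a.e.\ $x$, such that
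\begin{equation*}
\int_{\R^d}\dot z_x(t)\,d\rho_0(x)=Q(t)\quad\text{for a.e. }t\in(0,T).
\end{equation*}
\end{definition}

When optimal paths are unique $\rho_0$-a.e., this is the definition in~\cite{WFN}. Following that paper, we look for equilibrium prices among the minimizers of
\begin{equation*}
I[\omega]=\langle Q,\omega\rangle-\int_{\R^d}\phi_\omega\,d\rho_0,
\end{equation*}
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2$. The central example is
\begin{equation}\label{eq:quad}
L(t,z,\alpha)=\frac{c_0}{2}|\alpha|^2+V(t,z),\qquad c_0>0.
\end{equation}
The main theorem of~\cite{WFN} assumes~\eqref{eq:quad} with $d=1$, an absolutely continuous $\rho_0$, and functions $V=V(z)$ and $g$ with bounded first and second derivatives. It states that $I$ has a minimizer, that minimizers are equilibrium prices, and that they satisfy $\omega+c_0Q\in C^1([0,T])$.

Our standing assumptions involve no derivatives. We assume that $L$ is Borel, lower semicontinuous in $(z,\alpha)$, and convex in $\alpha$, that $g$ is lower semicontinuous, and that there are constants $c,C,C_R>0$ with
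\begin{equation}\label{eq:growth}
c|\alpha|^2-C(1+|z|)\leq L(t,z,\alpha)\leq C_R(1+|\alpha|^2),\qquad -C(1+|z|)\leq g(z)\leq C_R
\end{equation}
for all $R>0$ and $|z|\leq R$.

A \textit{modulus} is a continuous, concave, nondecreasing function $\mu\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A function $f\colon\R^d\to\R$ is \textit{$\mu$-semiconcave} if there are a locally bounded Borel map $\xi$ and constants $C_R$ such that
\begin{equation}\label{eq:sc}
f(y)\leq f(x)+\xi(x)\cdot(y-x)+C_R|y-x|\,\mu(|y-x|),\qquad |x|,|y|\leq R.
\end{equation}
For a potential $V(t,z)$ we require this of each $V(t,\cdot)$, with $\xi(t,z)$ Borel and all bounds uniform in $t$. A smaller class is $\cV_\mu$, which consists of the continuous potentials that are differentiable in $z$ and satisfy, for some $C$,
\begin{equation*}
|\nabla V(t,z)|\leq C,\qquad|\nabla V(t,y)-\nabla V(t,z)|\leq C\mu(|y-z|).
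\end{equation*}
The criterion is expressed through a second modulus, $\theta(r)=\sqrt{r\mu(r)}$, and two conditions:
\begin{gather}
\text{every $\theta$-semiconcave function on $\R^d$ is differentiable $\rho_0$-a.e.},\label{eq:D}\\
\int_0^1\frac{dr}{\theta(r)}=\infty.\label{eq:O}
\end{gather}
Our main result, proved in Section~\ref{sec:none}, is the following.

\begin{repmain}
Fix $d$, $T$, $c_0$, $\rho_0$, and a modulus $\mu$, and let $L$ have the form~\eqref{eq:quad}. The following are equivalent.
\begin{enumerate}
\item[(a)] For all $V,g$ satisfying the standing assumptions, with $V$ $\mu$-semiconcave, and all $Q\in L^2$, equilibrium prices exist and are exactly the minimizers of $I$.
\item[(b)] For every $V\in\cV_\mu$, the market with $g=0$ and $Q=0$ has an equilibrium price.
\item[(c)] Condition~\eqref{eq:D} holds, and either $d=1$ or~\eqref{eq:O} holds.
\end{enumerate}
\end{repmain}

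\begin{remark}
The criterion is explicit in the main cases.
\begin{itemize}
\item For $d=1$, it says that $\rho_0$ has no atoms.
\item For $d\geq2$ and $\mu(r)=r$, it says that convex functions are differentiable $\rho_0$-a.e. By~\cite{Z}, this means that $\rho_0$ vanishes on every hypersurface that is the graph of a difference of convex functions.
\item For $d\geq2$, an absolutely continuous $\rho_0$, and $\mu(r)=r\log^a(1/r)$ near $0$ with $a\geq0$, it says that $a\leq2$.
\item For $d\geq2$ and $\mu(r)=r^\beta$ with $0<\beta<1$, it fails for every $\rho_0$.
\end{itemize}
\end{remark}

The existence theory also covers nonquadratic costs, an extension left open in~\cite{WFN}. With one asset and no atoms, the standing assumptions alone suffice. With several assets, we treat \textit{regular} Lagrangians, meaning that $L\in C^2$ and, for $|z|\leq R$,
\begin{equation}\label{eq:reg}
C_R^{-1}\mathrm{Id}\leq L_{\alpha\alpha}\leq C_R\mathrm{Id},\qquad|L_{z\alpha}|\leq C_R(1+|\alpha|),\qquad|L_{zz}|\leq C_R(1+|\alpha|^2).
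\end{equation}
Both statements are in Theorem~\ref{thm:exist}.

Theorem~\ref{thm:reg} improves the regularity statement of~\cite{WFN}, for all $d$, $\rho_0$, and $g$. Under the hypotheses of~\cite{WFN} it gives $\omega+c_0Q\in H^2\subset C^{1,1/2}$, and for smooth $V$ the function $\omega+c_0Q$ always has two more derivatives than $Q$. If $V$ is only $\beta$-H\"older in $z$, then $\omega+c_0Q$ is H\"older with exponent $\beta/(2-\beta)$. Both the gain of two derivatives and this exponent are optimal.

Section~\ref{sec:single} treats one agent facing a fixed price. Section~\ref{sec:price} proves existence and regularity of the price. Section~\ref{sec:none} constructs markets without equilibrium and completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists what remains open, and Appendix~\ref{apdx} shows that the H\"older exponent is optimal.

\subsection{Related work}

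Existence of a price was proved in~\cite{GS} for one asset, a separable Hamiltonian, a smooth supply, and Lipschitz costs with bounded second derivatives. Lipschitz bounds on the price under assumptions of this kind are in~\cite{ABGG} and, most recently, in~\cite[Proposition 2.1]{GG}. Stochastic models are solved in~\cite{FT,GGR} under convexity assumptions. From~\cite{WFN} we take the functional $I$ and the strategy of proving uniqueness of optimal paths where $\phi_\omega$ is differentiable. Our assumptions include the quadratic and double-well costs in the experiments of~\cite{WFN}, whose derivatives are unbounded.

Equilibria in which identical agents may randomize, described by measures on paths, are standard in mean-field games; see~\cite{BGP}. It is also known that nonatomic games with rich action sets may lack pure equilibria~\cite{KRS}. The closest analogue of our criterion is Gigli's converse to Brenier's theorem~\cite{Gigli}: a source measure admits a unique quadratic optimal plan, induced by a map, for every target exactly when it vanishes on the hypersurfaces described above. Singular sets for general moduli are studied in~\cite{DZ}. Optimal transport prescribes a whole distribution, whereas market clearing prescribes only a mean. Lemma~\ref{lma:detect} bridges this difference.

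Several of our tools are classical. Condition~\eqref{eq:O} is the Osgood condition for the equation $\ddot r=\mu(r)$, and the exchange of tails in Proposition~\ref{prp:quad} follows Mather's crossing argument~\cite{Mather}. The one-asset proof uses monotone rearrangement. Section~\ref{sec:none} uses Lasry--Lions regularization~\cite{LL} and McCann's displacement interpolation~\cite{McCann}. For a single minimizer of a variational integral, the exponent $\beta/(2-\beta)$ goes back to Phillips~\cite{Ph} and Giaquinta and Giusti~\cite{GiGi}, and we use the usual comparison argument.

\subsection{Modeling considerations}

Definition~\ref{def:eq} asks that agents with the same holdings act alike. If they may randomize, the market always clears (Theorem~\ref{thm:plans}). Our criterion therefore tells when randomization is unnecessary. The positive results apply in particular to time-independent costs, while the potentials constructed in Section~\ref{sec:none} depend on time. For one asset, Remark~\ref{rmk:atom} shows that atoms are an obstruction even for the costs of~\cite{WFN}.

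\section{Analysis of the single-agent problem}\label{sec:single}

In this section, constants may depend on the data and on upper bounds for $|x|$ and $\|\omega\|_2$. We often use that $\mu(r)/r$ and $\theta(r)/r$ are nonincreasing.

\begin{lemma}\label{lma:compact}
The set $\cO_\omega(x)$ is nonempty, and its elements satisfy $\|z\|_{H^1}\leq C$. If $\omega_n\to\omega$ in $L^2$, $x_n\to x$, and $z_n\in\cO_{\omega_n}(x_n)$, then a subsequence of $\{z_n\}$ converges, uniformly and weakly in $H^1$, to an element of $\cO_\omega(x)$.
\end{lemma}

\begin{proof}
\textit{Claim 1. Minimizers exist and are bounded.} By~\eqref{eq:growth}, a path starting at $x$ satisfies $A_\omega[z]\geq c\|\dot z\|_2^2-C\|\dot z\|_2-C$, and the constant path costs at most $C$. Hence minimizers and minimizing sequences are bounded in $H^1$. Ioffe's theorem~\cite{Ioffe} states that the integral of a nonnegative Borel integrand, lower semicontinuous in $(z,\alpha)$ and convex in $\alpha$, is sequentially lower semicontinuous under strong $L^1$ convergence of $z$ and weak $L^1$ convergence of $\alpha$. Applying it to $L+C(1+|z|)$ gives a minimizer.

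\textit{Claim 2. Limits of minimizers are minimizers.} Along a subsequence, $z_n\to z$ uniformly and weakly in $H^1$, and $A_\omega[z]\leq\liminf A_{\omega_n}[z_n]$. Let $y\in H^1$ start at $x$. Put $\tau_n=|x_n-x|$ and $y_n(t)=y(t)+(1-t/\tau_n)_+(x_n-x)$, with $y_n=y$ if $\tau_n=0$. The running costs $L$ of $y_n$ and $y$ differ only on $(0,\tau_n)$, where both are bounded in absolute value by $C(1+|\dot y|^2)$. Thus $A_{\omega_n}[z_n]\leq A_{\omega_n}[y_n]\to A_\omega[y]$, and $z$ is optimal.
\end{proof}

\begin{remark}\label{rmk:selection}
By the lemma, $x\mapsto\cO_\omega(x)$ is upper hemicontinuous with nonempty compact values. The measurable maximum theorem~\cite[Theorem 18.19]{AB} then gives, for each continuous function on paths, a Borel selection $z_x$ that maximizes it over $\cO_\omega(x)$.
\end{remark}

\begin{proposition}\label{prp:quad}
Assume~\eqref{eq:quad} with a $\mu$-semiconcave $V$, and put $p_z=c_0\dot z+\omega$ for $z\in\cO_\omega(x)$.
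\begin{enumerate}
\item[(i)] The momentum $p_z$ is Lipschitz, and $\phi_\omega$ is $\theta$-semiconcave.
\item[(ii)] If $\cO_\omega(x)$ has one element, then $\phi_\omega$ is differentiable at $x$.
\item[(iii)] If~\eqref{eq:O} holds and $\phi_\omega$ is differentiable at $x$, then $\cO_\omega(x)$ has one element.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $w\in H^1(a,b)$ be bounded by a fixed constant. By~\eqref{eq:sc}, replacing $z$ by $z+w$ increases the cost accumulated on $(a,b)$ by at most
\begin{equation*}
\int_a^b\Big[p_z\cdot\dot w+\xi(t,z)\cdot w+\frac{c_0}2|\dot w|^2+C|w|\mu(|w|)\Big]dt.
\end{equation*}
Using $\pm\epsilon w$ with $w\in C_c^\infty(0,T)$ and letting $\epsilon\to0$, we find $\dot p_z=\xi(t,z)$. Since $\|p_z\|_2\leq C$, the momenta are uniformly bounded and uniformly Lipschitz. The bound on the increase becomes
\begin{equation}\label{eq:increase}
\big[p_z\cdot w\big]_a^b+\int_a^b\Big[\frac{c_0}2|\dot w|^2+C\theta(|w|)^2\Big]dt.
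\end{equation}
For $0<|h|\leq R$, take $w=(1-t/\tau)_+h$ with $\tau=\kappa|h|/\theta(|h|)$ and $\kappa=T\theta(R)/R$. Then $\tau\leq T$, so the terminal cost is unchanged, and
\begin{equation}\label{eq:super}
\phi_\omega(x+h)\leq\phi_\omega(x)-p_z(0)\cdot h+C|h|\theta(|h|).
\end{equation}
Together with Remark~\ref{rmk:selection}, this proves (i).

(ii) Let $\cO_\omega(x)=\{z\}$, $x_n\to x$, and $z_n\in\cO_\omega(x_n)$. By Lemma~\ref{lma:compact}, $p_{z_n}\to p_z$ weakly, hence uniformly. Applying~\eqref{eq:super} at $x$ and at $x_n$ gives
$\phi_\omega(x_n)-\phi_\omega(x)=-p_z(0)\cdot(x_n-x)+o(|x_n-x|)$.

(iii) Let $z_1,z_2\in\cO_\omega(x)$, $y=z_1-z_2$, and $r=|y|$. By~\eqref{eq:super}, both initial momenta equal $-\nabla\phi_\omega(x)$. As $c_0\dot y=p_{z_1}-p_{z_2}$, we have $y\in C^1$ and $y(0)=\dot y(0)=0$.

Fix $0<\tau\leq t\leq T$, and let $\chi(s)=(1-(t-s)/\tau)_+$ for $s\in[0,t]$. Consider two competitors from $x$. The first follows $z_1-\chi y(t)$ until time $t$ and then $z_2$. The second follows $z_2+\chi y(t)$ and then $z_1$. Their total cost is at least $A_\omega[z_1]+A_\omega[z_2]$, so~\eqref{eq:increase} gives
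\begin{equation*}
0\leq-c_0\dot y(t)\cdot y(t)+\frac{c_0r(t)^2}{\tau}+2C\tau\,r(t)\mu(r(t)).
\end{equation*}
Since $\dot r=0$ a.e.\ on $\{r=0\}$, there is $K>0$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:rdot}
\dot r(t)\leq\frac{r(t)}{\tau}+K\tau\mu(r(t))\qquad\text{for all }\tau\in(0,t].
\end{equation}
Put $M(t)=\max_{[0,t]}r$. The choice $\tau=t$ gives $(r/t)'\leq K\mu(r)$. Because $r(t)/t\to0$ as $t\to0$, it follows that $M(t)\leq Kt^2\mu(M(t))$. Hence $\tau=(M/(K\mu(M)))^{1/2}$ is allowed in~\eqref{eq:rdot} wherever $M>0$, and $\dot r\leq2\sqrt K\theta(M)$ a.e. The function $N(t)=2\sqrt K\int_0^t\theta(M)\,ds$ therefore satisfies $M\leq N$, $\dot N\leq2\sqrt K\theta(N)$, and $N(0)=0$. By~\eqref{eq:O}, $N\equiv0$.
\end{proof}

\begin{proposition}\label{prp:regular}
Let $L$ be regular. For $z\in\cO_\omega(x)$, the momentum $p_z=L_\alpha(t,z,\dot z)+\omega$ is absolutely continuous, with $\dot p_z=L_z(t,z,\dot z)$ and $|p_z|\leq C$. The function $\phi_\omega$ is semiconcave with a linear modulus, and $\cO_\omega(x)$ has one element wherever $\phi_\omega$ is differentiable.
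\end{proposition}

\begin{proof}
Integrating~\eqref{eq:reg} in $\alpha$ gives $|L_\alpha|\leq C(1+|\alpha|)$ and $|L_z|\leq C(1+|\alpha|^2)$ for bounded $z$. These bounds justify the Euler--Lagrange equation and give $\|p_z\|_2+\|\dot p_z\|_1\leq C$. Taylor's formula for the variation $(1-t/T)h$, with $h$ bounded, yields
\begin{equation*}
\phi_\omega(x+h)\leq\phi_\omega(x)-p_z(0)\cdot h+C|h|^2.
\end{equation*}
So $\phi_\omega$ is semiconcave, and two optimal paths $z_1,z_2$ from a point of differentiability have the same initial momentum. With $m=1+|\dot z_1|+|\dot z_2|\in L^2$, the bounds~\eqref{eq:reg} give
\begin{equation*}
|\dot z_1-\dot z_2|\leq C\big(|p_{z_1}-p_{z_2}|+m|z_1-z_2|\big),\qquad
|\dot p_{z_1}-\dot p_{z_2}|\leq C\big(m^2|z_1-z_2|+m|\dot z_1-\dot z_2|\big).
\end{equation*}
Gronwall's lemma, with the integrable coefficient $Cm^2$, shows that $z_1=z_2$.
\end{proof}

\section{Analysis of the price functional}\label{sec:price}

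Under the standing assumptions, optimal paths may be nonunique on a set of positive measure, so we first allow agents to randomize. Let $\cO_\omega$ be the union of the sets $\cO_\omega(x)$ over $x\in\supp\rho_0$. It is compact by Lemma~\ref{lma:compact}. An \textit{$\omega$-plan} is a probability measure $\eta$ on $\cO_\omega$ under which $z(0)$ has law $\rho_0$. Its demand is $D(\eta)=\int\dot z\,d\eta\in L^2$. The plan is \textit{clearing} if $D(\eta)=Q$, or equivalently
\begin{equation}\label{eq:mean}
\int z(t)\,d\eta(z)=\int x\,d\rho_0(x)+\int_0^tQ(s)\,ds,\qquad t\in[0,T].
\end{equation}
A selection as in Definition~\ref{def:eq} pushes $\rho_0$ forward to a clearing plan.

\begin{proposition}\label{prp:min}
For every $Q\in L^2$, the functional $I$ is convex and continuous and attains its minimum.
\end{proposition}

\begin{proof}
The map $\omega\mapsto\phi_\omega(x)$ is an infimum of affine maps. By Lemma~\ref{lma:compact} it is locally Lipschitz, uniformly for $x\in\supp\rho_0$. For $\omega\neq0$, the path with velocity $Q-\omega/\|\omega\|_2$ shows that $\phi_\omega(x)\leq C+\langle Q,\omega\rangle-\|\omega\|_2$, with $C$ independent of $\omega$. Thus $I[\omega]\geq\|\omega\|_2-C$, and the direct method applies.
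\end{proof}

\begin{theorem}\label{thm:plans}
A price $\omega$ minimizes $I$ if and only if there is a clearing $\omega$-plan. Such a plan is also an $\omega'$-plan for every other minimizer $\omega'$. In particular, every equilibrium price minimizes $I$.
\end{theorem}

\begin{proof}
Let $\eta$ be an $\omega$-plan. Integrating $\phi_{\omega'}(z(0))\leq A_{\omega'}[z]=\phi_\omega(z(0))+\langle\dot z,\omega'-\omega\rangle$ gives
\begin{equation}\label{eq:subgrad}
I[\omega']\geq I[\omega]+\langle Q-D(\eta),\omega'-\omega\rangle,
\end{equation}
with equality exactly when $\eta$ is an $\omega'$-plan. This proves everything except that a minimizer $\omega$ has a clearing plan.

Fix $v\in L^2$, and let $\eta_n$ be an $(\omega+v/n)$-plan. By~\eqref{eq:subgrad} at $\omega+v/n$ and the minimality of $\omega$, we have $\langle D(\eta_n),v\rangle\leq\langle Q,v\rangle$. All $\eta_n$ are carried by one closed ball of $H^1$. In the uniform topology this ball is compact, and $z\mapsto\langle\dot z,v\rangle$ is continuous on it. A subsequence of $\{\eta_n\}$ thus converges weakly to some $\eta$ with $\langle D(\eta),v\rangle\leq\langle Q,v\rangle$. Each point of $\supp\eta$ is a limit of points of $\supp\eta_n$, so $\eta$ is an $\omega$-plan by Lemma~\ref{lma:compact}.

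The demands of $\omega$-plans form a convex, weakly compact subset of $L^2$. We have shown that no $v$ strictly separates it from $Q$, so it contains $Q$.
\end{proof}

\begin{theorem}\label{thm:exist}
In each of the following cases, and for every $Q\in L^2$, equilibrium prices exist and are exactly the minimizers of $I$:
\begin{enumerate}
\item[(i)] $d=1$ and $\rho_0$ has no atoms;
\item[(ii)] \eqref{eq:quad} holds with a $\mu$-semiconcave $V$, and~\eqref{eq:D} and~\eqref{eq:O} hold;
\item[(iii)] $L$ is regular, and~\eqref{eq:D} holds with $\theta(r)=r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega$ minimize $I$, and let $\eta$ be a clearing $\omega$-plan. In cases (ii) and (iii), Propositions~\ref{prp:quad} and~\ref{prp:regular} show that $\cO_\omega(x)$ has one element for $\rho_0$-a.e.\ $x$. Any Borel selection then induces $\eta$, so $\omega$ is an equilibrium price.

In case (i) we rearrange $\eta$. If $y,z\in\cO_\omega$, then $\dot y=\dot z$ a.e.\ on $\{y=z\}$, and therefore
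\begin{equation*}
A_\omega[\min(y,z)]+A_\omega[\max(y,z)]=A_\omega[y]+A_\omega[z].
\end{equation*}
The two new paths have the same pair of initial points as $y$ and $z$, so both are optimal. Hence $\cO_\omega$ is closed under finite minima and maxima.

For a probability measure $\eta'$ on $\cO_\omega$ and $u\in(0,1)$, define the quantile path
\begin{equation*}
q_{\eta'}(t,u)=\min\{a\in\R:\eta'(\{z:z(t)\leq a\})\geq u\}.
\end{equation*}
If $\eta'$ has finite support, this is the minimum of $\max_{z\in S}z(t)$ over the sets $S\subset\supp\eta'$ with $\eta'(S)\geq u$. In that case $q_{\eta'}(\cdot,u)\in\cO_\omega$. By compactness, there is a Borel map from $\cO_\omega$ to a finite subset that moves each path by at most $1/n$. It changes each quantile path of $\eta$ by at most $1/n$. Since $\cO_\omega$ is closed, $q_\eta(\cdot,u)\in\cO_\omega$ for all $u$.

Let $F$ be the distribution function of $\rho_0$. As there are no atoms, $F$ pushes $\rho_0$ to the uniform measure on $(0,1)$. The Borel selection $z_x=q_\eta(\cdot,F(x))$ is thus defined $\rho_0$-a.e., and $z_x(0)=x$ a.e. For each $t$, the law of $z_x(t)$ under $\rho_0$ is the law of $z(t)$ under $\eta$. By~\eqref{eq:mean}, the selection clears the market.
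\end{proof}

\begin{remark}\label{rmk:atom}
Case (i) fails for every $\rho_0$ with an atom $x_0$. Take $V=0$ and $g(z)=-|z-x_0|$. At price zero, the optimal velocity is $\sgn(x-x_0)/c_0$ for $x\neq x_0$, and $\pm1/c_0$ for $x=x_0$. This remains true if we increase $g$ in a small neighborhood of $x_0$ to make it smooth. Let $Q$ be the demand obtained by splitting the atom evenly. Then $0$ minimizes $I$, and no selection from $\cO_0(x)$ clears the market. By Theorem~\ref{thm:plans}, there is no equilibrium price.
\end{remark}

\begin{theorem}\label{thm:reg}
Let $\omega$ minimize $I$. In (i)--(iii), assume~\eqref{eq:quad} and put $u=\omega+c_0Q$.
\begin{enumerate}
\item[(i)] The function $u$ has bounded mean oscillation. If $V(t,\cdot)$ is locally $\beta$-H\"older, uniformly in $t$, with $0<\beta\leq1$, then $u\in C^{0,\beta/(2-\beta)}([0,T])$.
\item[(ii)] If $\nabla V$ exists and is continuous in $(t,z)$, then $u\in C^1([0,T])$.
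\item[(iii)] If $\nabla V\in C^{k,1}_{\mathrm{loc}}([0,T]\times\R^d)$ and $Q\in H^k$ for an integer $k\geq0$, then $u\in H^{k+2}$.
\item[(iv)] If $L$ is regular and of class $C^{k+1}$, and $0\leq j\leq k$, then $\omega\in C^j([0,T])$ if and only if $Q\in C^j([0,T])$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be a clearing $\omega$-plan. Under~\eqref{eq:quad}, we have $u=\int p_z\,d\eta$, where $p_z=c_0\dot z+\omega$.

(i) Fix $z\in\cO_\omega$ and an interval $(a,b)$ of length $\tau$. Let $\bar p$ be the mean of $p_z$ on it, and let $\delta^2=\tau^{-1}\int_a^b|p_z-\bar p|^2dt$. Put $w(t)=-c_0^{-1}\int_a^t(p_z-\bar p)\,ds$ on $(a,b)$ and $w=0$ elsewhere. Then $|w|\leq\tau\delta/c_0\leq C$, and
\begin{equation*}
0\leq A_\omega[z+w]-A_\omega[z]=-\frac{\tau\delta^2}{2c_0}+\int_a^b\big[V(t,z+w)-V(t,z)\big]dt.
\end{equation*}
As $V$ is locally bounded, $\delta\leq C$. In the H\"older case $\delta^2\leq C(\tau\delta)^\beta$, so $\delta\leq C\tau^\gamma$ with $\gamma=\beta/(2-\beta)$. By Minkowski's inequality, $u$ satisfies the same bounds. Campanato's theorem~\cite{Camp} states that a function whose mean oscillation on intervals of length $\tau$ is $O(\tau^\gamma)$, with $0<\gamma\leq1$, belongs to $C^{0,\gamma}$.

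(ii) The Euler--Lagrange equation reads $\dot p_z=\nabla V(t,z)$. Thus $\dot u(t)=\int\nabla V(t,z(t))\,d\eta$, which is continuous.

(iii) Suppose that $\cO_\omega$ is bounded in $H^{j+1}$ for some $j\leq k$, as it is for $j=0$. By the chain rule, and because $H^1(0,T)$ is an algebra, the functions $\nabla V(t,z(t))$ are bounded in $H^{j+1}$. Hence the momenta are bounded in $H^{j+2}$, and $u\in H^{j+2}$. If $j<k$, the identity $\dot z=Q+(p_z-u)/c_0$ bounds $\cO_\omega$ in $H^{j+2}$, and we iterate.

(iv) Let $a(t,z,\cdot)$ be the inverse of $L_\alpha(t,z,\cdot)$, so that $a\in C^{\max(k,1)}$. With the momenta of Proposition~\ref{prp:regular}, define
\begin{equation*}
G(t,v)=\int a\big(t,z(t),p_z(t)-v\big)\,d\eta(z).
\end{equation*}
Clearing means that $G(t,\omega(t))=Q(t)$ a.e. The function $G$ is continuous, and $C^{-1}\mathrm{Id}\leq-\partial_vG\leq C\,\mathrm{Id}$. Therefore $(t,v)\mapsto(t,G(t,v))$ is a homeomorphism of $[0,T]\times\R^d$, which settles $j=0$.

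Assume the equivalence for some $j<k$, and let one of $\omega,Q$ be $C^{j+1}$. Then $\omega\in C^j$. The equations $\dot z=a(t,z,p_z-\omega)$ and $\dot p_z=L_z(t,z,\dot z)$ bound $(z,p_z)$ in $C^{j+1}$, uniformly on $\cO_\omega$. By dominated convergence, $G\in C^{j+1}$. The homeomorphism is then a $C^{j+1}$ diffeomorphism, so both $\omega$ and $Q$ are $C^{j+1}$.
\end{proof}

For $V=|z|^2/2$, the proof of (ii) and~\eqref{eq:mean} give $\ddot u=Q$. Thus (iii) cannot be improved.

\section{Markets without equilibrium}\label{sec:none}

We now show that condition (c) of Theorem~\ref{thm:main} is necessary. Dividing all costs by $c_0$, we may take $c_0=1$. We may also choose the horizon freely, since a linear change of time multiplies the potential and the price by constants. Throughout, $g=0$. Concavity gives
\begin{equation}\label{eq:concave}
\mu(a)\min(r/a,1)\leq\mu(r),\qquad a,r>0.
\end{equation}
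In particular, continuous potentials whose gradients are uniformly bounded and uniformly Lipschitz belong to $\cV_\mu$.

A \textit{stage} is a pair of continuous functions $V\in\cV_\mu$ and $W$ on $[0,1]\times\R^d$ such that:
\begin{itemize}
\item $W$ is $C^1$ for $0<t<1$, and $V=\partial_tW+\frac12|\nabla W|^2$ there;
\item $\nabla W$ is bounded, and it is Lipschitz in $z$, locally uniformly in $t\in(0,1)$;
\item $V(0,\cdot)=V(1,\cdot)=W(1,\cdot)=0$.
\end{itemize}
Its \textit{orbits} are the Lipschitz solutions of $\dot z=\nabla W(t,z)$ on $[0,1]$. By Carath\'eodory's existence theorem, an orbit starts from every point. For every $z\in H^1$, the chain rule gives
\begin{equation}\label{eq:calib}
\int_0^1\Big[\frac12|\dot z|^2+V(t,z)\Big]dt=-W(0,z(0))+\frac12\int_0^1|\dot z-\nabla W(t,z)|^2dt.
\end{equation}
A \textit{chain} consists of $n$ stages run consecutively on $[0,n]$, where every stage after the first has $W(0,\cdot)=0$. Its potential belongs to $\cV_\mu$. By~\eqref{eq:calib}, its optimal paths at price zero are exactly the concatenations of orbits. We write $Y(x)$ for the set of endpoints of those that start at $x$.

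The next lemma rests on the observation that one additional stage makes the mean holdings determine the whole distribution of holdings.

\begin{lemma}\label{lma:detect}
Suppose that, for some chain, the sets $Y(x)$ are pairwise disjoint as $x$ ranges over a Borel set of full $\rho_0$-measure, and that $Y(x)$ has more than one point on a set of positive $\rho_0$-measure. Then there is $V\in\cV_\mu$ for which the market with $g=0$ and $Q=0$ has no equilibrium price.
\end{lemma}

\begin{proof}
Enumerate as $\{F_j\}$ the products of a monomial and a cutoff $\zeta(z/m)$, where $m\in\mathbb N$ and $\zeta\in C_c^\infty(\R^d)$ equals $1$ on the unit ball. Let $\Phi_j^s$ be the flow of $\nabla F_j$. Choose disjoint open intervals $E_j\subset(1/3,2/3)$ and nonzero functions $0\leq a_j\in C_c^\infty(E_j)$ with $\sum_j\|\dot a_jF_j\|_{C^3}<\infty$. Then
\begin{equation*}
W(t,z)=\sum_j\dot a_j(t)F_j(z),\qquad V=\partial_tW+\tfrac12|\nabla W|^2
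\end{equation*}
is a stage with $W(0,\cdot)=0$. Its unique orbit from $y$ equals $\Phi_j^{a_j(t)}(y)$ for $t\in E_j$, and equals $y$ at all other times. We append this stage to the chain, on $[n,n+1]$.

For some $i$, the $i$-th coordinate is nonconstant on $Y(x)$ for a set of $x$ of positive measure. By Remark~\ref{rmk:selection}, there are Borel selections $z_x^\pm\in\cO_0(x)$ whose positions $y^\pm(x)=z_x^\pm(n)$ differ on that set. Let $\eta$ be the plan in which each agent chooses between $z_x^+$ and $z_x^-$ with equal probabilities. Let $\nu$ be the law of $z(n)$ under $\eta$, and set $Q=D(\eta)$. By Theorem~\ref{thm:plans}, the price $0$ minimizes $I$.

Suppose that this market has an equilibrium price, with selection $z_x$. By Theorem~\ref{thm:plans} again, $z_x\in\cO_0(x)$ for a.e.\ $x$. Let $\nu'$ be the law of $y(x)=z_x(n)$. Both plans satisfy~\eqref{eq:mean}. At the times in $n+E_j$, this gives
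\begin{equation*}
\int\Phi_j^s\,d\nu'=\int\Phi_j^s\,d\nu,\qquad0\leq s\leq\max a_j.
\end{equation*}
Differentiating at $s=0$, we get $\int\nabla F_j\,d\nu'=\int\nabla F_j\,d\nu$ for all $j$. The compactly supported measures $\nu,\nu'$ thus have the same moments, and $\nu'=\nu$.

Take a Borel set $X$ of full measure on which $y(x)\in Y(x)$ and the sets $Y(x)$ are disjoint. The map $y$ is injective on $X$, so $y(X)$ is Borel by the Lusin--Souslin theorem, and $\nu(y(X))=\nu'(y(X))=1$. Hence $y^\pm(x)\in y(X)$ for a.e.\ $x\in X$. Disjointness forces $y^+(x)=y(x)=y^-(x)$ a.e., a contradiction.

It remains to remove the supply. Let $V$ now denote the potential of the extended chain, and put $b(t)=\int_0^tQ\,ds$ and $\tilde V(t,z)=V(t,z+b(t))$. Then $\tilde V\in\cV_\mu$. The cost of $z+b$ for $(V,\omega)$ and the cost of $z$ for $(\tilde V,\omega+Q)$ differ by a constant. So the market with potential $\tilde V$ and zero supply has no equilibrium price either.
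\end{proof}

Both constructions below use the Hopf--Lax transform of a Lipschitz function $f$,
\begin{equation*}
f_t(z)=\min_x\Big[f(x)+\frac{|z-x|^2}{2t}\Big],\qquad t>0.
\end{equation*}
It does not increase the Lipschitz constant, satisfies $(f_s)_t=f_{s+t}$, and converges uniformly to $f$ as $t\to0$. We refer to~\cite{CS} for these facts, for dynamic programming, and for the basic properties of semiconcave functions.

\subsection{Case One: the initial distribution charges a singular set}

Proposition~\ref{prp:quad} shows that value functions are $\theta$-semiconcave. The next proof gives a converse: up to a cutoff and a positive factor, every $\theta$-semiconcave function is the value function of a potential in $\cV_\mu$.

\begin{proposition}\label{prp:one}
If~\eqref{eq:D} fails, then some chain satisfies the hypotheses of Lemma~\ref{lma:detect}.
\end{proposition}

\begin{proof}
Let $-f$ be $\theta$-semiconcave and nondifferentiable on a set of positive $\rho_0$-measure. Multiply $f$ by a nonnegative smooth cutoff equal to $1$ near $\supp\rho_0$, and then by a small positive constant. We may thereby assume that $f$ is bounded and $1$-Lipschitz, and that each $x$ has a vector $\xi$ with
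\begin{equation*}
f(x+h)\geq f(x)+\xi\cdot h-\tfrac12|h|\theta(|h|)\qquad\text{for all }h\in\R^d.
\end{equation*}
Indeed, for $|h|\leq1$ the cutoff adds an error $O(|h|^2)=O(|h|\theta(|h|))$, and for $|h|\geq1$ the Lipschitz bound suffices. Applying this inequality at $x+\lambda h$, with increments $(1-\lambda)h$ and $-\lambda h$, gives
\begin{equation}\label{eq:three}
f(x+h)-f(x)\geq\frac{f(x+\lambda h)-f(x)}{\lambda}-|h|\theta(|h|),\qquad0<\lambda<1.
\end{equation}

Fix $t_0>0$ with $4t_0\theta(1)<1$. For $0<t\leq t_0$, let $\ell(t)=\max\{r\geq0:r\leq4t\theta(r)\}$. This function is nondecreasing and at most $1$. It satisfies $\ell=4t\theta(\ell)$, so it tends to $0$ with $t$, and
\begin{equation}\label{eq:ell}
\ell(t)=16t^2\mu(\ell(t)),\qquad r\theta(r)\leq\frac{r^2+\ell(t)^2}{4t}\quad\text{for all }r\geq0.
\end{equation}
We write $\Delta_hF(z)=F(z+h)+F(z-h)-2F(z)$.

\medskip\noindent\textit{Claim 1. The Lasry--Lions regularization $B(t,z)=\max_y[f_{2t}(y)-|y-z|^2/(2t)]$ satisfies}
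\begin{equation*}
|\Delta_hB(t,\cdot)|\leq\frac{|h|^2}{t},\qquad f_t-\frac{\ell(t)^2}{4t}\leq B(t,\cdot)\leq f_t.
\end{equation*}
The function $B$ is bounded, continuous, and $1$-Lipschitz in $z$. The sum $B+|z|^2/(2t)$ is convex in $z$, being a maximum of affine functions. The difference
\begin{equation*}
B(t,z)-\frac{|z|^2}{2t}=\max_y\Big[f_{2t}(y)-\frac{|y|^2}{4t}-\frac{|y-2z|^2}{4t}\Big]
\end{equation*}
is concave, since the bracket is jointly concave in $(y,z)$. This proves the first bound. The inequality $B\leq f_t$ follows from $f_{2t}=(f_t)_t$.

For the lower bound, let $x$ attain $f_t(z)$, and put $v=(z-x)/t$. Minimality gives $f(x+\lambda h)-f(x)\geq\lambda v\cdot h-\lambda^2|h|^2/(2t)$. Letting $\lambda\to0$ in~\eqref{eq:three} and using~\eqref{eq:ell}, we obtain
\begin{equation*}
f(x+h)+\frac{|2tv-h|^2}{4t}\geq f(x)+t|v|^2-\frac{\ell^2}{4t}\qquad\text{for all }h.
\end{equation*}
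This bounds $f_{2t}(x+2tv)$ from below. The choice $y=x+2tv=z+tv$ now gives $B(t,z)\geq f(x)+t|v|^2/2-\ell^2/(4t)$, which is the claim.

\medskip\noindent\textit{Claim 2. The function}
\begin{equation*}
U(t,z)=t^{-6}\inf\Big\{\int_0^t\Big[\frac{s^6}2|\dot y|^2+6s^5B(s,y)\Big]ds:\ y\in H^1(0,t),\ y(t)=z\Big\}
\end{equation*}
\textit{is $1$-Lipschitz in $z$ and satisfies}
\begin{equation*}
|\Delta_hU(t,\cdot)|\leq\frac{2|h|^2}{t},\qquad f_t-\frac{3\ell(t)^2}{10t}\leq U(t,\cdot)\leq f_t.
\end{equation*}
Translating paths gives the Lipschitz bound and $\Delta_hU\leq6|h|^2/(5t)$. For the opposite bound, write two arbitrary paths ending at $z\pm h$ as $y\pm w$. By Claim~1, the sum of their integrals minus twice the integral of $y$ is at least
\begin{equation*}
\int_0^t\big[s^6|\dot w|^2-6s^4|w|^2\big]ds=\int_0^ts^4|s\dot w+2w|^2ds-2t^5|h|^2\geq-2t^5|h|^2.
\end{equation*}
Hence $\Delta_hU\geq-2|h|^2/t$. This Hardy inequality is the reason for the weight $s^6$.

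Every path ending at $z$ satisfies $f_t(z)\leq f_s(y(s))+\frac12\int_s^t|\dot y|^2$, with equality for all $s$ along an optimal segment for $f_t(z)$. Multiply by $6s^5$ and integrate over $(0,t)$. This shows that, if $B(s,\cdot)$ were replaced by $f_s$, the formula for $U$ would give exactly $f_t$. The remaining bounds follow from Claim~1 and the monotonicity of $\ell$.

\medskip\noindent\textit{Claim 3. The function $U$ is $C^1$ for $0<t<t_0$. The potential $P=\partial_tU+\frac12|\nabla U|^2$ obeys the bounds defining $\cV_\mu$ and tends to $0$ uniformly as $t\to0$.}

By dynamic programming, $\tilde U=t^6U$ is locally Lipschitz for $t>0$ and satisfies $\partial_t\tilde U+|\nabla\tilde U|^2/(2t^6)=6t^5B$ a.e. Equivalently,
\begin{equation}\label{eq:HJ}
\partial_tU+\frac12|\nabla U|^2=\frac6t(B-U).
\end{equation}
The second-difference bounds show that $\nabla B$ and $\nabla U$ exist and are Lipschitz in $z$, with constants $1/t$ and $2/t$. Since $U$ is continuous, $\nabla U$ is then jointly continuous, and~\eqref{eq:HJ} shows that $U\in C^1$.

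By~\eqref{eq:HJ} and the first two claims, $|P|\leq2\ell^2/t^2=32\theta(\ell)^2\to0$, and $\nabla P$ is $18/t^2$-Lipschitz in $z$. If $\ell(t)=0$, then $P(t,\cdot)=0$. Otherwise a centered difference with step $\ell$ gives $|\nabla P|\leq11\ell/t^2=176\mu(\ell)$. Therefore, by~\eqref{eq:ell} and~\eqref{eq:concave},
\begin{equation*}
|\nabla P(t,y)-\nabla P(t,z)|\leq\frac{22}{t^2}\min(|y-z|,\ell)\leq352\,\mu(|y-z|).
\end{equation*}
This proves Claim~3.

\medskip
Choose a smooth nondecreasing $s\colon[0,1]\to[0,t_0)$ that equals $t$ near $0$ and is constant near $1$. Set
\begin{equation*}
W(t,z)=\dot s\,U(s,z),\qquad V(t,z)=\dot s^2P(s,z)+\ddot s\,U(s,z).
\end{equation*}
Since $\ddot s$ vanishes near $0$, Claims~2 and~3 show that this is a stage, with $W(0,\cdot)=f$. The field $\nabla W$ is uniformly Lipschitz in $z$ on each time interval $[\epsilon,1]$. Thus an orbit is determined by its endpoint, and the sets $Y(x)$ are pairwise disjoint. By~\eqref{eq:calib}, $\phi_0=-f$. By Proposition~\ref{prp:quad}(ii), at least two orbits start from each point where $f$ is not differentiable, and their endpoints differ.
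\end{proof}

\subsection{Case Two: several assets and a convergent Osgood integral}

\begin{lemma}\label{lma:move}
Assume that~\eqref{eq:O} fails. Let $\psi\colon\R^d\to\R$ be convex, with $|y-x|\leq K$ whenever $y\in\partial\psi(x)$. Then there is a stage with $W(0,\cdot)=0$ and $Y(x)=\partial\psi(x)$ for all $x$.
\end{lemma}

\begin{proof}
The function $f=\psi-|\cdot|^2/2$ is $K$-Lipschitz. For $0<s<1$, the problem defining $f_s(z)$ is strongly convex. Its unique solution $x$ is characterized by $z=(1-s)x+sy$ with $y\in\partial\psi(x)$. Hence $f_s(z)$ is $C^1$ in $(s,z)$, with
\begin{equation*}
\nabla f_s(z)=y-x,\qquad\partial_sf_s=-\tfrac12|\nabla f_s|^2.
\end{equation*}
For two such triples $(x,y,z)$ and $(x',y',z')$, the monotonicity of $\partial\psi$ gives $(1-s)|x-x'|\leq|z-z'|$ and $s|y-y'|\leq|z-z'|$. Thus
\begin{equation}\label{eq:fs}
|\nabla f_s(z)-\nabla f_s(z')|\leq\min\Big(\frac{|z-z'|}{s(1-s)},\,2K\Big).
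\end{equation}

Let $\Gamma(s)=\int_0^{s(1-s)}\mu(r)\,dr$. By concavity, $2\Gamma(s)\geq\theta(s(1-s))^2$. Since~\eqref{eq:O} fails, $\kappa=\int_0^1(2\Gamma)^{-1/2}ds$ is finite. Define an increasing bijection $s$ of $[0,1]$ by $\int_0^{s(t)}(2\Gamma)^{-1/2}=\kappa t$. Then
\begin{equation*}
\dot s=\kappa\sqrt{2\Gamma(s)},\qquad\ddot s=\kappa^2(1-2s)\,\mu(s(1-s)),
\end{equation*}
and both derivatives tend to $0$ at the endpoints. Put $W=\dot sf_s$ and $V=\ddot sf_s$, extended by zero at $t=0,1$. Then $V=\partial_tW+\frac12|\nabla W|^2$, and $V\in\cV_\mu$ by~\eqref{eq:fs} and~\eqref{eq:concave}. The curves $(1-s(t))x+s(t)y$, with $y\in\partial\psi(x)$, are orbits. One of them passes through each point of $(0,1)\times\R^d$, where the differential equation has unique solutions, so there are no other orbits.
\end{proof}

\begin{proposition}\label{prp:two}
If $d\geq2$ and~\eqref{eq:O} fails, then some chain satisfies the hypotheses of Lemma~\ref{lma:detect}.
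\end{proposition}

\begin{proof}
By Proposition~\ref{prp:one}, we may assume~\eqref{eq:D}. Applied to the functions $-|x_i-a|$, it shows that hyperplanes $\{x_i=a\}$ are $\rho_0$-null. We will compress the population onto a Cantor set, project it injectively into a hyperplane, and let each agent leave that hyperplane in either direction.

Let $\supp\rho_0\subset(-R,R)^d$. For $a\in[-R,R)$, let $b_k(a)$, $k\geq1$, be the binary digits of $(a+R)/(2R)$, using the terminating expansion when there is a choice. Define increasing functions
\begin{equation*}
\Lambda_i(a)=\sum_{k\geq1}b_k(a)\,3^{-dk-i},\qquad i=1,\dots,d,
\end{equation*}
and extend them by $a+R$ for $a<-R$ and by $1+a-R$ for $a\geq R$. Write $\Lambda(x)=(\Lambda_1(x_1),\dots,\Lambda_d(x_d))$. For $x\in(-R,R)^d$ we have $|\Lambda(x)|<1$. Moreover, the ternary digits of $\sum_i\Lambda_i(x_i)$ lie in $\{0,1\}$ and list all the digits $b_k(x_i)$. This sum therefore determines $x$.

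Since $d\geq2$, there is a unit vector $e$ whose coordinates sum to zero. Apply Lemma~\ref{lma:move} successively to
\begin{gather*}
\psi_1(z)=\sum_i\int_0^{z_i}\Lambda_i(a)\,da,\qquad
\psi_2(z)=\tfrac12|z-(z\cdot e)e|^2+\tfrac12(|z\cdot e|-1)_+^2,\\
\psi_3(z)=\tfrac12|z|^2+|z\cdot e|.
\end{gather*}
Each $\Lambda_i$ has countably many discontinuities, so $\partial\psi_1(x)=\{\Lambda(x)\}$ for $\rho_0$-a.e.\ $x$. For such $x\in(-R,R)^d$, the chain has
\begin{equation*}
Y(x)=\big\{\Lambda(x)-(\Lambda(x)\cdot e)e+\lambda e:\ |\lambda|\leq1\big\}.
\end{equation*}
Every point of this segment has coordinate sum $\sum_i\Lambda_i(x_i)$, so the segments are pairwise disjoint.
\end{proof}

\subsection{The criterion}

\begin{theorem}\label{thm:main}
Fix $d$, $T$, $c_0$, $\rho_0$, and a modulus $\mu$, and let $L$ have the form~\eqref{eq:quad}. Then statements (a), (b), and (c) of the introduction are equivalent.
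\end{theorem}

\begin{proof}
Potentials in $\cV_\mu$ are $\mu$-semiconcave and satisfy~\eqref{eq:growth}, so (a) implies (b). If (c) fails, Proposition~\ref{prp:one} or~\ref{prp:two} applies, and Lemma~\ref{lma:detect} shows that (b) fails.

Assume (c). If $d\geq2$, then (a) is Theorem~\ref{thm:exist}(ii). If $d=1$, then~\eqref{eq:D}, applied to the functions $-|x-a|$, excludes atoms, and (a) follows from Theorem~\ref{thm:exist}(i). This last argument also shows that, for $d=1$, all three statements are equivalent to the absence of atoms.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the standing assumptions, minimizers of $I$ always exist and clear the market when agents may randomize. With one asset and no atoms, the order of the real line removes the randomization. With several assets, this is guaranteed exactly when~\eqref{eq:D} and~\eqref{eq:O} both hold. The regularity of the price requires neither condition.

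We have not determined whether (c) remains necessary for $d\geq2$ when only time-independent potentials are allowed. We also leave open the corresponding criterion for several assets under state or control constraints.

\appendix

\section{Explicit equilibria}\label{apdx}

The following example shows that the H\"older space in Theorem~\ref{thm:reg}(i) is optimal, even with a time-independent potential, a bounded initial density, and zero supply.

\begin{proposition}
Let $0<\beta\leq1$ and $\gamma=\beta/(2-\beta)$. Take $d=1$, $T=5$, $L=\frac12\alpha^2+\frac12|z|^\beta$, $g=0$, $Q=0$, and $\rho_0$ uniform on $[-1,1]$. There is $\epsilon>0$ such that every $\omega\in C^{0,\gamma}([0,5])$ that vanishes on $[0,4]\cup\{5\}$ and has H\"older seminorm at most $\epsilon$ is an equilibrium price.
\end{proposition}

\begin{proof}
For $|x|\leq1$, let $z_x$ solve $\dot z=-\sgn(z)|z|^{\beta/2}$ with $z(0)=x$. This path reaches $0$ by time $2$ and stays there. Its cost is $\int_0^{|x|}y^{\beta/2}dy$. By symmetry, these paths clear the market, so we only need to check that they are optimal.

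Let $z$ be any path from $x$, and put $m=\min_{[0,4]}|z|$. On $[0,4]$ we have $L\geq\frac12m^\beta+|\dot z|(|z|^\beta-m^\beta)^{1/2}$. Hence
\begin{align*}
\int_0^4L\,dt&\geq2m^\beta+\int_m^{|x|}(y^\beta-m^\beta)^{1/2}dy\\
&\geq2m^\beta+\int_0^{|x|}\big(y^{\beta/2}-m^\beta y^{-\beta/2}\big)dy\geq\int_0^{|x|}y^{\beta/2}dy.
\end{align*}

It remains to prove that $|\int_4^5\omega\dot z\,dt|\leq\int_4^5L\,dt$. For $r\in2^{\mathbb Z}$, put $z_r=\sgn(z)\min((|z|-r)_+,r)$ and $\tau=r^{1-\beta/2}$. Then $\dot z_r=\dot z\,1_{\{r<|z|\leq2r\}}$ and $\dot z=\sum_r\dot z_r$ a.e. Let $\omega_r$ be the piecewise linear interpolant of $\omega$ on $\lceil1/\tau\rceil$ equal subintervals of $[4,5]$. It vanishes at both endpoints, and it vanishes identically if $\tau\geq1$. In all cases,
\begin{equation*}
|\omega-\omega_r|\leq\epsilon\tau^\gamma=\epsilon r^{\beta/2},\qquad|\dot\omega_r|\leq2\epsilon\tau^{\gamma-1}=2\epsilon r^{\beta-1}.
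\end{equation*}
Write $\omega\dot z_r=(\omega-\omega_r)\dot z_r+\omega_r\dot z_r$, integrate the last term by parts, and sum over $r$. Since $|z_r|\leq r\,1_{\{|z|>r\}}$, we obtain
\begin{equation*}
\Big|\int_4^5\omega\dot z\,dt\Big|\leq\epsilon\int_4^5\Big[|z|^{\beta/2}|\dot z|+\frac{2|z|^\beta}{1-2^{-\beta}}\Big]dt.
\end{equation*}
For $\epsilon$ small, depending only on $\beta$, the right-hand side is at most $\int_4^5L\,dt$.
\end{proof}

\end{document}
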